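# Fair Combinatorial Bandits with Lipschitz Concave Objectives: A Primal–Dual Characterization of Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair combinatorial bandit must give every arm a minimum share of the rounds while maximizing a concave function of its average outcome. General regret bounds for this problem scale as $\sqrt T$, whatever the objective. We define an explicit quantity $C_T$ from the widths of the near-optimal primal and dual sets of the static benchmark, and show that it governs the regret for every Lipschitz concave objective. With $N$ arms, $d$-dimensional bounded outcomes, a known horizon and quotas that leave some capacity free, one algorithm meets all quotas exactly and has expected regret at most $\mathrm{poly}(N,d,\ln T)(C_T+L)$, where $L$ is the Lipschitz constant. We prove a corresponding local lower bound for Bernoulli outcomes with means in $[1/4,3/4]$, provided the constraints force a positive rate of pulls. Together, the bounds determine the minimax regret of any set of such instances, up to logarithmic and horizon-independent terms, an arbitrarily small enlargement of the set, and a maximum over horizons up to $T$. As applications, we obtain $O(\ln^2T)$ regret and expected budget overuse for smooth increasing rewards with nondegenerate multi-dimensional knapsacks. We also obtain the rate $\min\{T^{1/3},1/\xi\}$, up to logarithms, for smooth strongly concave per-client utilities with quota $\xi$ and means bounded away from zero.

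## 1. Introduction

In wireless scheduling, federated learning and recommendation, a decision maker serves several clients per round and learns their quality by serving them. Each client is entitled to a minimum share of service. The value of the service is usually a concave function of what has been delivered by the end.

Chen et al. (2025) model this as a combinatorial multi-armed bandit (MAB) with a concave objective and fairness constraints. They state an $O(\sqrt{T\ln T})$ regret bound with asymptotic fairness, and they name tight bounds under multi-dimensional knapsacks as a next step. Their bound uses only the Lipschitz constant of the objective. It therefore leaves a basic question open: how do the shape of the objective, the quotas and the budgets determine the cost of learning?

Two difficulties interact here. The learner must find a good allocation from bandit feedback. It must also cancel random fluctuations in its realized outcomes, because a concave objective penalizes them. We show that the first difficulty is measured by the width of the near-optimal *allocations*, and the second by the width of the near-optimal *dual prices*. If $W(\gamma)$ is the combined width at optimality gap $\gamma$, the relevant quantity is

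$$C_T=\sup_{\gamma>0}\ \min\{T\gamma,\ W(\gamma)^2/\gamma\}.$$

Our contributions are as follows.

- We give an exactly fair algorithm with expected regret $O(dN^4\ln^2(2dNT))\,(C_T+L)$ for every $L$-Lipschitz concave objective (Theorem 1). The bound requires no smoothness, monotonicity, uniqueness or nondegeneracy, and the algorithm does not know $C_T$.
- For Bernoulli outcomes with means in $[1/4,3/4]$ and a positive forced pull rate, we prove that the same widths give a lower bound for every fair policy (Theorem 2). This characterizes minimax regret over arbitrary sets of such instances, in the sense of Theorem 3.
- We derive explicit rates. Every semialgebraic objective has a rational exponent in $[0,1/2]$ at each instance. Smooth increasing rewards with nondegenerate knapsacks have polylogarithmic regret. For smooth strongly concave per-client utilities, quotas lower the rate from $T^{1/3}$ to $1/\xi$, up to logarithms.

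## 2. Related Work

Minimum selection fractions were studied by Li, Liu and Ji (2019) and Patil et al. (2021) for linear rewards, and by Chen et al. (2025) for concave rewards. Agrawal and Devanur (2014) introduced concave objectives of vector outcomes, extending bandits with knapsacks (Badanidiyuru et al., 2018). Do et al. (2022) treat the contextual version. For concave objectives, these works give regret of order $\sqrt T$, up to logarithms.

Faster rates are known in special cases. Flajolet and Jaillet (2015), Li, Sun and Ye (2021), Sankararaman and Slivkins (2021) and Liu et al. (2022) obtain logarithmic regret for linear programs under gap or nondegeneracy conditions. Berthet and Perchet (2017) study smooth objectives of the pull frequencies. They obtain polylogarithmic regret for a strict vertex optimum, or for an interior optimum under strong curvature. In online linear programming, where requests are observed before acting, Gao et al. (2025) improve on $\sqrt T$ under a dual growth condition. We know of no earlier upper and lower bounds that cover all Lipschitz concave objectives.

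Several ingredients below are borrowed.

- The optimistic program is that of Agrawal and Devanur (2014).
- Feeding past errors into a re-solved program follows Jasin and Kumar (2012) and the knapsack papers above.
- Re-solving when a count doubles follows Jaksch et al. (2010).
- Our loss function extends the decomposition of Li, Sun and Ye (2021).
- The $\sqrt T$ gap to a degenerate fluid benchmark is known for linear programs (Bumpensanti & Wang, 2020).
- Measuring difficulty by nearby alternatives follows local minimax theory (Chatterjee et al., 2016).

The new parts are the quantity $C_T$, the perturbation inequality of Lemma 5, and the general lower bound.

## 3. System Model

There are $N$ arms and a known horizon $T$. Fix integers $0\le m_0\le m\le N$ with $m\ge1$. In round $t$, a policy selects $Y(t)\in\{0,1\}^N$ with $m_0\le\sum_iY_i(t)\le m$. Each selected arm $i$ produces and reveals an outcome $r_i(t)\in[0,1]^d$. Outcomes are independent across arms and rounds, and arm $i$ has a fixed unknown law with mean $\mu_i$. Let $M$ be the matrix with columns $\mu_i$, and put

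$$\bar x=\frac1T\sum_tY(t),\qquad \bar z=\frac1T\sum_{t,i}Y_i(t)r_i(t),\qquad \zeta=\bar z-M\bar x .$$

Every policy satisfies $\mathbb E\zeta=0$. Given quotas $\xi\in[0,1]^N$, a policy is *fair* if $\bar x\ge\xi$ on every run. Equivalently, $\bar x$ always lies in

$$\Omega=\Big\{x:\ \xi\le x\le\mathbf 1,\ \ m_0\le\sum_ix_i\le m\Big\}.$$

Norms are Euclidean unless marked otherwise. The following assumption is in force throughout.

**Assumption 1.** *The known objective $f:\mathbb R^d\to\mathbb R$ is concave and $L$-Lipschitz, with $L>0$. The quotas satisfy $\sum_i\xi_i<m$, and $T\ge T_{\min}:=\max\{2,\lceil N/(m-\sum_i\xi_i)\rceil\}$.*

The condition on $T$ ensures that $\sum_i\lceil\xi_iT\rceil\le mT$. The basic model of Chen et al. (2025) is the case $d=1$, $m_0=0$. Their knapsack constraint is treated in Section 6.1.

### 3.1 Characterizing the Near-Optimal Solutions

The static benchmark is $V=\max_{x\in\Omega}f(Mx)$. Let $f^*(\theta)=\sup_z\{f(z)-\theta\cdot z\}$. This function is convex and lower semicontinuous, and it is infinite when $\|\theta\|>L$. Define the primal and dual gaps

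$$g(x)=V-f(Mx),\qquad g^*(\theta)=f^*(\theta)+\max_{y\in\Omega}\theta\cdot My-V .$$

For every $e\in\mathbb R^d$,

$$\max_{y\in\Omega}f(My+e)=\min_\theta\{V+g^*(\theta)+\theta\cdot e\}.\tag{1}$$

Indeed, "$\le$" follows from $f(z)\le f^*(\theta)+\theta\cdot z$. Equality holds at a supergradient that certifies the optimality of the maximizing $y$. Taking $e=0$ shows that $\min g^*=0$.

For $\gamma\ge0$, define the nonempty compact convex sets

$$X(\gamma)=\{x\in\Omega:g(x)\le\gamma\},\qquad D(\gamma)=\{\theta:g^*(\theta)\le\gamma\}.$$

Fix $x^*\in X(0)$, and let $\theta^*$ be the point of least norm in $D(0)$.

**Definition 1.** *The primal width, dual width and combined width are*

$$H(\gamma)=\max_i\max_{x,y\in X(\gamma)}|\sqrt{x_i}-\sqrt{y_i}|,\qquad J(\gamma)=\max_{\theta\in D(\gamma)}\|\theta-\theta^*\|,$$

$$W(\gamma)=\|\theta^*\|H(\gamma)+J(\gamma).$$

*The complexity of the instance is $C_T(M)=\sup_{\gamma>0}\min\{T\gamma,\,W(\gamma)^2/\gamma\}$.*

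Since $H\le1$ and $W\le3L$, we always have $C_T\le3L\sqrt T$. For an ordinary two-armed bandit with gap $\Delta$, we have $J=0$ and $H(\gamma)^2=\min\{1,\gamma/\Delta\}$. This gives the familiar value $C_T=\min\{\sqrt T,1/\Delta\}$.

### 3.2 Objective and Performance Metrics

We use the expectation of the regret of Chen et al. (2025):

$$\mathrm{Reg}_T=T\big(V-\mathbb Ef(\bar z)\big).$$

The expectation is needed to see rates below $\sqrt T$, since the realized total typically fluctuates on that scale.

For a set $\mathcal M$ of mean matrices, put $C_T(\mathcal M)=\sup_{M\in\mathcal M}C_T(M)$ and

$$R_T(\mathcal M)=\max_{T_{\min}\le n\le T}\ \inf_{\text{fair policies for horizon }n}\ \ \sup_{\text{laws with }M\in\mathcal M}\mathrm{Reg}_n .$$

## 4. Algorithm Design for Combinatorial MAB Selection

The algorithm combines optimism with a carry term. Whatever it delivers above or below its plan in one epoch is added to the planning problem of the next epoch.

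### 4.1 Fenchel Duality

For an allocation $x\in\Omega$ and an outcome shift $e\in\mathbb R^d$, define the loss

$$\ell(x,e)=V+\theta^*\cdot e-f(Mx+e).$$

**Lemma 1.** *The function $\ell$ is jointly convex, $\ell(x,0)=g(x)$, and*

$$\min_{x\in\Omega}\ell(x,e)=\max_\theta\{(\theta^*-\theta)\cdot e-g^*(\theta)\}\ge0.\tag{2}$$

*Every fair policy satisfies $\mathrm{Reg}_T=T\,\mathbb E\,\ell(\bar x,\zeta)$.*

*Proof.* The first two claims follow from the definition. Eq. (2) restates Eq. (1), and the choice $\theta=\theta^*$ gives nonnegativity. The last claim follows from $\bar z=M\bar x+\zeta$ and $\mathbb E\zeta=0$. □

When the dual width is small, a change of allocation can absorb a shift at little loss.

**Lemma 2.** *Let $\gamma,\rho>0$ satisfy $\rho J(\gamma)\le\gamma$. For all $\theta$ and all $0\le h\le\rho$,*

$$h\|\theta-\theta^*\|-g^*(\theta)\le\gamma h/\rho.\tag{3}$$

*Consequently, whenever $\|e\|\le\rho$, some $y(e)\in\Omega$ satisfies $\ell(y(e),e)\le\gamma\|e\|/\rho$.*

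*Proof.* If $\gamma<g^*(\theta)<\infty$, convexity puts $\theta^*+\frac{\gamma}{g^*(\theta)}(\theta-\theta^*)$ in $D(\gamma)$. Hence $\rho\|\theta-\theta^*\|\le\max\{\gamma,g^*(\theta)\}$ for every $\theta$. Multiplying by $h/\rho\le1$ gives Eq. (3). The second claim then follows from Eq. (2). □

### 4.2 Estimation of the Outcomes

Set $\beta=\sqrt{d\ln(2dNT^3)}$ and $B=8\beta\sqrt N$. Let $n_i$ be the current number of pulls of arm $i$, and let $\hat\mu_i$ be its empirical mean. Define

$$\mathcal B_i=\{\nu\in[0,1]^d:\|\nu-\hat\mu_i\|\le\beta/\sqrt{n_i}\},\qquad k_i=\max\{n_i,16N\},$$

with $\mathcal B_i=[0,1]^d$ when $n_i=0$. Since $k_i\le16N\max\{n_i,1\}$,

$$\operatorname{diam}\mathcal B_i\le B/\sqrt{k_i}.\tag{4}$$

We may assume that successive pulls of arm $i$ read successive entries of an i.i.d. list of length $T$. Let $\mathcal E$ be the event that, for all $i$ and $k$, every sum of $k$ consecutive entries of this list is within $\beta\sqrt k$ of $k\mu_i$. Hoeffding's inequality and a union bound over at most $dNT^2$ coordinate sums give $\Pr(\mathcal E^c)\le1/T$. On $\mathcal E$, we always have $\mu_i\in\mathcal B_i$.

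### 4.3 Selection Algorithm Design

To meet the quotas exactly, we use the proportionate-fairness theorem of Baruah et al. (1996). For rational weights $w_i\in[0,1]$ with $\sum_iw_i\le m$, it provides a schedule of at most $m$ distinct arms per round whose cumulative counts satisfy $|Z_i(t)-w_it|<1$ for all $i,t$. (Weights $0$ and $1$ are handled trivially.) Fix such a schedule for $w_i=\lceil\xi_iT\rceil/T$. Then $Z_i(T)=\lceil\xi_iT\rceil$.

**Lemma 3.** *For every $x\in\Omega$, the rounds $t+1,\dots,t+\tau\le T$ can be filled with admissible selections whose pull counts $a$ satisfy $a_i\ge Z_i(t+\tau)-Z_i(t)$ for all $i$, and $\|a-\tau x\|_1\le7N$.*

*Proof.* Put $c_i=Z_i(t+\tau)-Z_i(t)$. Then $0\le c_i\le\tau$, $\sum_ic_i\le m\tau$ and $c_i<\tau x_i+3$.

Start with $a_i=\lfloor\tau\sum_{j\le i}x_j\rfloor-\lfloor\tau\sum_{j<i}x_j\rfloor$. This rounds each $\tau x_i$ up or down, and its total lies in $[m_0\tau,m\tau]$. Raise each $a_i$ to $c_i$ where necessary, which adds at most $3$ per arm. If the total now exceeds $m\tau$, lower entries that exceed $c_i$ until the total is $m\tau$. The overall error is at most $N+3N+3N$.

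Finally, list $a_1$ copies of arm 1, then $a_2$ copies of arm 2, and so on, and deal this list cyclically to the $\tau$ rounds. No round receives an arm twice, because $a_i\le\tau$. Every round receives between $m_0$ and $m$ arms. □

**Algorithm 1: Fair Optimism with Carry (FOC)**

1. Set $E_0=0$.
2. For epochs $j=1,2,\dots$, let $T_j$ be half the number of remaining rounds, rounded up. Set the carry $u=E_{j-1}/T_j$.
3. Until the $T_j$ rounds of the epoch are used, play *blocks* as follows.
   - Choose $x\in\Omega$ and a matrix $\widetilde M$ with columns $\tilde\mu_i\in\mathcal B_i$ to maximize $f(\widetilde Mx+u)$.
   - Let $\tau$ be the largest integer that fits in the rest of the epoch and satisfies $\tau x_i\le k_i$ for all $i$.
   - Play $\tau$ rounds with the counts $a$ of Lemma 3. Then update $n_i$, $k_i$ and $\mathcal B_i$.
4. Let $E_j$ be the total outcome of the epoch minus the sum of $\widetilde Ma$ over its blocks.

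The maximization in Step 3 is a convex program in the variables $x$ and $x_i\tilde\mu_i\in x_i\mathcal B_i$. There are at most $1+\log_2T$ epochs. The last one has length one, and $T_{j-1}\le2T_j+1\le3T_j$.

**Lemma 4.** *FOC is fair, and it plays at most $P=O(N\ln T)$ blocks.*

*Proof.* Summing the lower bounds of Lemma 3 shows that arm $i$ is pulled at least $Z_i(T)\ge\xi_iT$ times.

If a block does not end its epoch, then $(\tau+1)x_i>k_i$ for some $i$. For this arm, $a_i\ge k_i-1-7N\ge k_i/2$. Its count therefore becomes positive and grows by a factor of at least $3/2$. This can happen at most $1+\log_{3/2}T$ times per arm. □

## 5. Theoretical Results

We first state the upper bound, the lower bound and the resulting characterization. The proofs follow in Sections 5.1–5.3.

**Theorem 1.** *For all outcome laws on $[0,1]^d$, FOC is fair and satisfies*

$$\mathrm{Reg}_T\le O\big(dN^4\ln^2(2dNT)\big)\cdot\big(C_T(M)+L\big),$$

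*where the hidden constant is universal.*

For the lower bounds, let $s=\max\{m_0,\sum_i\xi_i\}$ be the forced rate of pulls, and assume $s>0$. Put

$$p=\frac{(s/m)^3}{169},\qquad\Lambda=\frac{900}{p^3}.$$

These are universal constants when exactly $m$ arms are pulled per round. In a *Bernoulli instance*, the coordinates of each outcome are independent Bernoulli variables.

**Theorem 2.** *Let $s>0$ and $M\in[1/4,3/4]^{d\times N}$. Suppose that $\gamma\ge L/T$ and $W(\gamma)\ge\Lambda\gamma\sqrt T$. Then there are matrices $M^+$ and $M^-$, each obtained by moving one column of $M$ by at most $L/(8T\gamma)$, such that every fair policy has $\mathrm{Reg}_T\ge T\gamma$ on one of the Bernoulli instances $M$, $M^+$, $M^-$.*

**Theorem 3.** *Let $s>0$, $\mathcal M\subseteq[1/4,3/4]^{d\times N}$ and $0<\delta\le1/8$. Let $\mathcal M^\delta$ consist of the matrices obtained from members of $\mathcal M$ by moving one column by at most $\delta$. Then*

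$$R_T(\mathcal M)\le O\big(dN^4\ln^2(2dNT)\big)\big(C_T(\mathcal M)+L\big),$$

$$R_T(\mathcal M^\delta)\ge\frac{C_T(\mathcal M)}{2\Lambda^2}-L\Big(\sqrt{T_{\min}}+\frac1\delta\Big).$$

The multiplicative factors depend neither on $f$, nor on the means, nor on the smallest quota.

### 5.1 Primal–Dual Analysis

Each block solves the true problem with two perturbations: a shift $e$ of the outcome and a bonus $q$ on the allocation. The next lemma bounds their joint effect by the widths of the *unperturbed* problem. The main idea is to average the chosen allocation with a solution for the opposite shift. The shifts cancel, and the average lies in $X(\gamma)$.

**Lemma 5.** *Let $h>0$, $x\in\Omega$ and $\|e\|\le h$. Let $\theta$ be a supergradient of $f$ at $Mx+e$. Suppose that $x$ maximizes $\theta\cdot My+q\cdot y$ over $y\in\Omega$, where $q\ge0$ and $\sum_iq_i\sqrt{x_i}\le h\|\theta\|$. Then $\gamma=\ell(x,e)$ satisfies $\gamma\le22hW(\gamma)$.*

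*Proof.* Suppose that $\gamma>22hW(\gamma)$. Then Lemma 2 applies with $\rho=22h$.

*Case 1: $\|\theta\|>2\|\theta^*\|$.* Here $q\cdot x\le h\|\theta\|\le2h\|\theta-\theta^*\|$. Since $q\ge0$, we also have $\theta\cdot Mx+q\cdot x\ge\max_{y\in\Omega}\theta\cdot My$. Therefore

$$f(Mx+e)=f^*(\theta)+\theta\cdot(Mx+e)\ge V+g^*(\theta)+\theta\cdot e-q\cdot x .$$

Eq. (3) now gives $\gamma\le3h\|\theta-\theta^*\|-g^*(\theta)\le3\gamma/22$, a contradiction.

*Case 2: $\|\theta\|\le2\|\theta^*\|$.* Put $y^\pm=\frac12(x^*+y(\pm2e))$. By Lemma 2 and convexity, $\ell(y^\pm,\pm e)\le\gamma/22$. The supergradient inequality and the optimality of $x$ give

$$f(My^++e)-f(Mx+e)\le\theta\cdot M(y^+-x)\le q\cdot(x-y^+).$$

Hence

$$\gamma\le\gamma/22+q\cdot(x-y^+).\tag{5}$$

Write $H=H(\gamma)$. We claim that

$$x_i-y_i^+\le10H\sqrt{x_i}\qquad\text{for all }i.\tag{6}$$

This is immediate if $x_i\le y_i^+$ or $\sqrt{x_i}\le H$. Otherwise $x_i>y_i^+\ge x_i^*/2$ and $H<\sqrt{x_i}$. Consider the midpoints

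$$y'=\tfrac12(x+y^-),\qquad y''=\tfrac12(y^++y^-).$$

The shifts cancel in each average, so convexity of $\ell$ puts both points in $X(\gamma)$. Thus $\sqrt{y_i'}$ and $\sqrt{y_i''}$ differ by at most $H$, and each is at most $\sqrt{x_i^*}+H\le(\sqrt2+1)\sqrt{x_i}$. It follows that

$$x_i-y_i^+=2(y_i'-y_i'')\le4(\sqrt2+1)H\sqrt{x_i},$$

which proves Eq. (6).

Consequently $q\cdot(x-y^+)\le10Hh\|\theta\|\le20hW(\gamma)<20\gamma/22$. This contradicts Eq. (5). □

### 5.2 Bandit Analysis

For each block, put $e=(\widetilde M-M)x+u$, so that $Mx+e=\widetilde Mx+u$.

**Lemma 6.** *On $\mathcal E$, every block satisfies $\tau\,\ell(x,e)\le(176BN)^2\,C_T(M)$.*

*Proof.* We verify the hypotheses of Lemma 5 with $h=8BN/\sqrt\tau$.

*The shift.* Fix an epoch $j$ and an arm $i$. For a block of this epoch, let $A$ count the earlier pulls of $i$ within the epoch. We have $A\le k_i$ and $a_i\le k_i+7N\le2k_i$. Hence $A+a_i\le3k_i$, and

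$$a_i/\sqrt{k_i}\le2\sqrt3\big(\sqrt{A+a_i}-\sqrt A\big).$$

Summing over the blocks and using Eq. (4) gives $\sum a_i\|\tilde\mu_i-\mu_i\|\le2\sqrt3B\sqrt{T_j}$. On $\mathcal E$, the centered outcomes of arm $i$ in this epoch sum to a vector of norm at most $\beta\sqrt{T_j}$. Adding over the arms yields $\|E_j\|\le4BN\sqrt{T_j}$.

A block of length $\tau$ in epoch $j$ therefore has

$$\|u\|\le4BN\sqrt{3T_j}/T_j\le7BN/\sqrt\tau .$$

Moreover, Eq. (4) and $\tau x_i\le k_i$ imply

$$\sum_i\sqrt{x_i}\,\operatorname{diam}\mathcal B_i\le BN/\sqrt\tau.\tag{7}$$

Since $x_i\le\sqrt{x_i}$, these two bounds give $\|e\|\le h$.

*The bonus.* The point $\widetilde Mx$ maximizes $f(\cdot+u)$ over the compact convex set $\{\sum_iy_i\nu_i:y\in\Omega,\ \nu_i\in\mathcal B_i\}$. So there is a supergradient $\theta$ of $f$ at $\widetilde Mx+u$ such that $\widetilde Mx$ also maximizes $z\mapsto\theta\cdot z$ over this set. Put $q_i=\max_{\nu\in\mathcal B_i}\theta\cdot(\nu-\mu_i)$. Since $\mu_i\in\mathcal B_i$, we have $0\le q_i\le\|\theta\|\operatorname{diam}\mathcal B_i$. Furthermore,

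$$\max_{y\in\Omega}\{\theta\cdot My+q\cdot y\}=\theta\cdot\widetilde Mx\le\theta\cdot Mx+q\cdot x .$$

Thus $x$ attains this maximum, and Eq. (7) gives $\sum_iq_i\sqrt{x_i}\le h\|\theta\|$.

Let $\gamma=\ell(x,e)$, which we may assume is positive. Squaring the conclusion of Lemma 5 gives $\tau\gamma\le(176BN)^2W(\gamma)^2/\gamma$. Since also $\tau\gamma\le T\gamma$, the lemma follows. □

*Proof of Theorem 1.* Fairness is Lemma 4. Let $\tilde x=\frac1T\sum\tau x$ and $\tilde e=\frac1T\sum\tau e$, where the sums run over all blocks, and put $\tilde z=M\tilde x+\tilde e$. By convexity and Lemma 6, on $\mathcal E$,

$$T\ell(\tilde x,\tilde e)\le P(176BN)^2C_T(M).$$

The terms $\tau u$ of epoch $j$ add up to $E_{j-1}$. All epoch errors except the last therefore cancel:

$$T(\bar z-\tilde z)=\sum\widetilde M(a-\tau x)+E_{\rm last},\qquad T(\bar x-\tilde x)=\sum(a-\tau x).$$

The last epoch has one round, so $\|E_{\rm last}\|\le N\sqrt d$. Lemma 3 then gives $T\|\bar z-\tilde z\|\le8N\sqrt d\,P$ and $T\|\zeta-\tilde e\|\le15N\sqrt d\,P$. Hence

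$$T\ell(\bar x,\zeta)\le T\ell(\tilde x,\tilde e)+23LN\sqrt d\,P .$$

Outside $\mathcal E$ we use $\ell(\bar x,\zeta)\le2Lm\sqrt d$. Lemma 1 now yields

$$\mathrm{Reg}_T\le P(176BN)^2C_T(M)+23LN\sqrt d\,P+2Lm\sqrt d .$$

Substituting $B^2=64dN\ln(2dNT^3)$ and $P=O(N\ln T)$ completes the proof. □

### 5.3 Lower Bound Analysis

We first show that no fair policy can suppress the noise $\zeta$ in any direction.

**Lemma 7.** *Let $s>0$. On a Bernoulli instance $M\in[1/4,3/4]^{d\times N}$, every fair policy and every $w\in\mathbb R^d$ satisfy*

$$\mathbb E(w\cdot\zeta)_+\ge2p\|w\|/\sqrt T,\qquad\Pr(w\cdot\zeta\ge0)\ge p .$$

*Proof.* We may take $\|w\|=1$. The variable $S=Tw\cdot\zeta$ is a sum of martingale differences. Each pull contributes variance in $[3/16,1/4]$, and there are between $sT$ and $mT$ pulls. Thus $3sT/16\le\mathbb ES^2\le mT/4$.

Hoeffding's lemma gives $\mathbb Ee^{\lambda S}\le e^{\lambda^2mT/8}$. Hence $\Pr(|S|>y)\le2e^{-2y^2/(mT)}$, and integration gives $\mathbb ES^4\le(mT)^2$. By $\mathbb ES=0$ and Hölder's inequality,

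$$\mathbb ES_+=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\tfrac12\sqrt{pmT}\ge2p\sqrt T .$$

Finally, Cauchy–Schwarz gives $\Pr(S>0)\ge(\mathbb ES_+)^2/\mathbb ES^2\ge p$. □

The next lemma evaluates a single run under a perturbed instance. All unprimed quantities, including $\zeta$, refer to $M$.

**Lemma 8.** *Let $M'$ be obtained by adding a vector $b$ to column $i$ of $M$. Let $V'$ be its value, $\theta'$ its least-norm dual optimum, and $\ell'=V'+\theta'\cdot(\bar z-M'\bar x)-f(\bar z)$ its loss on the run. For every fair run, every $y\in\Omega$ and every $e\in\mathbb R^d$,*

$$\ell'\ge-\ell(y,e)+(\theta'-\theta^*)\cdot(\zeta-e)+(\theta'\cdot b)(y_i-\bar x_i).$$

*Proof.* The loss for $M'$ is nonnegative at allocation $y$ and shift $e-y_ib$. Therefore

$$V'\ge f(My+e)-\theta'\cdot(e-y_ib)=V-\ell(y,e)-(\theta'-\theta^*)\cdot e+(\theta'\cdot b)y_i .$$

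Also $\ell(\bar x,\zeta)\ge0$ gives $f(\bar z)\le V+\theta^*\cdot\zeta$. Substitute both bounds and $\bar z-M'\bar x=\zeta-\bar x_ib$ into the definition of $\ell'$. □

*Proof of Theorem 2.* Put $h=p/\sqrt T$, $H=H(\gamma)$ and $J=J(\gamma)$.

**Case A: $hJ\ge\gamma$.** Choose $\theta\in D(\gamma)$ such that $w=\theta^*-\theta$ has norm $J$. By Eq. (2), $\ell(\bar x,\zeta)\ge(w\cdot\zeta)_+-\gamma$. Lemmas 1 and 7 give $\mathrm{Reg}_T\ge T(2hJ-\gamma)\ge T\gamma$ on $M$ itself. We take $M^\pm=M$.

**Case B: $hJ<\gamma$.** The hypothesis on $W(\gamma)$ now implies

$$\|\theta^*\|H\ge899\,\gamma\sqrt T/p^3.\tag{8}$$

Choose an arm $i$ attaining $H$. Let $x^+$ and $x^-$ maximize and minimize coordinate $i$ over $X(\gamma)$, and write $U=x_i^+$. Then $\sqrt U\ge H$ and $x_i^+-x_i^-\ge H\sqrt U$. Set

$$v=\frac{\theta^*}{\|\theta^*\|},\qquad\epsilon=\frac{p^2}{24\sqrt{TU}} .$$

Obtain $M^\pm$ by adding $\pm\epsilon v$ to column $i$. By Eq. (8) and $\|\theta^*\|\le L$, we have $\epsilon\le L/(8T\gamma)\le1/8$. Write $\theta^\pm$ and $\ell^\pm$ for the corresponding quantities in Lemma 8. Suppose that some fair policy has regret below $T\gamma$ on all three instances.

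*Step 1: runs that are good for both alternatives.* Under $M$, Jensen's inequality gives $\mathbb E\bar x\in X(\gamma)$, so $\mathbb E\bar x_i\le U$. For Bernoulli means in $[1/8,7/8]$, we have $\mathrm{kl}(\mu,\mu')\le10(\mu-\mu')^2$. By the chain rule, the divergence between the laws of the run under $M$ and under $M^\pm$ is at most $10\epsilon^2TU$. By Pinsker's inequality, their total variation distance is at most $p/8$.

Under $M^\pm$, the variable $\ell^\pm$ is nonnegative with mean below $\gamma$. It therefore exceeds $8\gamma/p$ with probability at most $p/8$ under $M^\pm$, and at most $p/4$ under $M$. Applying Markov's inequality also to $\bar x_i$, we find that the event

$$\mathcal G=\{\ell^+\le8\gamma/p,\ \ \ell^-\le8\gamma/p,\ \ \bar x_i\le4U/p\}$$

fails under $M$ with probability at most $3p/4$. By Lemma 7,

$$\text{for every }w\in\mathbb R^d,\text{ some run in }\mathcal G\text{ has }w\cdot\zeta\ge0.\tag{9}$$

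*Step 2: both dual optima are close to $\theta^*$.* Suppose that, for one of the signs, $w=\theta^\pm-\theta^*$ has $\|w\|>\|\theta^*\|/2$. Then $\|\theta^\pm\|\le3\|w\|$.

Put $e=-hw/\|w\|$ and apply Lemma 2 with $\rho=h$. Both $\ell(y(e),e)$ and $\ell(y(-e),-e)$ are at most $\gamma$. The midpoint of $y(e)$ and $y(-e)$ thus lies in $X(\gamma)$, so $y(e)_i\le2U$. Apply Lemma 8 with $y=y(e)$ to a run given by Eq. (9):

$$\frac{8\gamma}p\ge-\gamma+h\|w\|-3\|w\|\,\epsilon\,\frac{4U}p\ge-\gamma+\frac{h\|w\|}2 .$$

Hence $\|\theta^*\|<2\|w\|\le36\gamma\sqrt T/p^2$. Since $H\le1$, this contradicts Eq. (8). We conclude that $\alpha^\pm:=\theta^\pm\cdot v\ge\|\theta^*\|/2$ for both signs.

*Step 3: no run can serve both alternatives.* Apply Lemma 8 to $M^\pm$ with $y=x^\pm$ and $e=0$. Divide the two inequalities by $\alpha^\pm$ and add them. The terms in $\bar x_i$ cancel, leaving

$$\frac{\ell^++\gamma}{\alpha^+}+\frac{\ell^-+\gamma}{\alpha^-}\ge w\cdot\zeta+\epsilon(x_i^+-x_i^-),\qquad w=\frac{\theta^+-\theta^*}{\alpha^+}+\frac{\theta^--\theta^*}{\alpha^-}.$$

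On a run given by Eq. (9), this yields

$$\frac{36\gamma}{p\|\theta^*\|}\ge\epsilon H\sqrt U=\frac{p^2H}{24\sqrt T}.$$

Thus $\|\theta^*\|H\le864\,\gamma\sqrt T/p^3$, which contradicts Eq. (8). □

*Proof of Theorem 3.* The upper bound follows from Theorem 1, since $C_n\le C_T$ for $n\le T$.

For the lower bound, fix $M\in\mathcal M$ and $\gamma>0$. Write $W=W(\gamma)$ and

$$c=\frac{\min\{T\gamma,W^2/\gamma\}}{2\Lambda^2},\qquad n=\min\Big\{T,\Big\lfloor\frac{W^2}{\Lambda^2\gamma^2}\Big\rfloor\Big\}.$$

If $n<T_{\min}$, then $W/\gamma<\Lambda\sqrt{T_{\min}}$, and $W\le3L$ gives $c\le L\sqrt{T_{\min}}$. Otherwise $n\gamma\ge c$. If moreover $c\ge L/\delta$, then Theorem 2 applies at horizon $n$ with all three instances in $\mathcal M^\delta$, so $R_T(\mathcal M^\delta)\ge c$.

Regret is nonnegative, so in every case $R_T(\mathcal M^\delta)\ge c-L(\sqrt{T_{\min}}+1/\delta)$. Taking the supremum over $M$ and $\gamma$ completes the proof. □

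### 5.4 Connection with Previous Results

The known logarithmic and square-root rates are the two ends of a range. In the next statement, the instance is fixed and constants may depend on it.

**Corollary 1.**

*(a) If $W(\gamma)=O(\sqrt\gamma)$ as $\gamma\to0$, then FOC has regret $O(\ln^2T)$.*

*(b) Suppose that $W(\gamma)\asymp\gamma^a$ as $\gamma\to0$, with $0\le a<1/2$, and put $\kappa=\frac{1-2a}{2-2a}$. Then FOC has regret $O(T^\kappa\ln^2T)$. If also $s>0$ and $M\in[1/4,3/4]^{d\times N}$, there is $c>0$ such that, for all large $T$, every fair policy has regret at least $cT^\kappa$ on an instance within $O(T^{-\kappa})$ of $M$.*

*(c) If $f$ is semialgebraic, then either (a) applies, or (b) applies with rational $a$.*

*Proof.* The upper bounds follow by evaluating $C_T$ in Theorem 1. For the lower bound, apply Theorem 2 with $\gamma=cT^{-1/(2-2a)}$ and $c$ small enough.

If $f$ is semialgebraic, then so is $W$, by the Tarski–Seidenberg theorem. A bounded semialgebraic function of one variable either vanishes near $0^+$ or is asymptotic to a constant times $\gamma^a$, with $a\ge0$ rational (Bochnak et al., 1998). This proves (c). □

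## 6. Extensions to Knapsacks and Per-Client Utilities

### 6.1 Multi-Dimensional Knapsack Constraints

Let the first outcome coordinate be a reward, and let the other $d-1$ coordinates be resource costs with fixed per-round budgets $b_2,\dots,b_d$. Write $\mu$ for the first row of $M$ and $A$ for the remaining rows. Let $\phi:\mathbb R\to\mathbb R$ be concave, Lipschitz and strictly increasing, with a Lipschitz derivative. The constrained benchmark is $\phi(y^*)$, where

$$y^*=\max\{\mu\cdot x:\ x\in\Omega,\ Ax\le b\}.\tag{10}$$

We run FOC on $f(z)=\phi(z_1)-\lambda\sum_{k\ge2}(z_k-b_k)_+$. Chen et al. (2025) consider the constraint sets with $d=1$, and with $d=2$ and $m=N$.

**Theorem 4.** *Suppose that Eq. (10) has a unique optimal solution and a unique multiplier vector $\pi^*$ for the budget rows. Let $\lambda>2\phi'(y^*)\|\pi^*\|_\infty$. Then FOC is fair, and both its reward regret $T(\phi(y^*)-\mathbb E\phi(\bar z_1))$ and its expected overuse $T\sum_{k\ge2}\mathbb E(\bar z_k-b_k)_+$ are at most $O(\ln^2T)$, with instance-dependent constants.*

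*Proof.* Put $\alpha=\phi'(y^*)>0$. We use the fact that a nonnegative convex piecewise linear function on a polytope, with a single zero, grows at least linearly away from that zero.

By concavity and linear programming duality, every $x\in\Omega$ satisfies

$$\phi(y^*)-f(Mx)\ge\alpha(y^*-\mu\cdot x)+\lambda\|(Ax-b)_+\|_1\ge\tfrac\lambda2\|(Ax-b)_+\|_1.\tag{11}$$

Hence $V=\phi(y^*)$, and the middle expression vanishes only at the solution $x^*$ of Eq. (10). Thus $X(\gamma)$ has diameter $O(\gamma)$, and $H(\gamma)=O(\sqrt\gamma)$.

Next write $\theta=(\theta_1,-\pi)$. Finiteness of $f^*(\theta)$ requires $\pi\in[0,\lambda]^{d-1}$, and then $f^*(\theta)=\phi^*(\theta_1)+\pi\cdot b$. Since $\phi'$ is Lipschitz, there is $c>0$ with $\phi^*(\theta_1)\ge\phi(y^*)-\theta_1y^*+c(\theta_1-\alpha)^2$. Therefore

$$g^*(\theta)\ge c(\theta_1-\alpha)^2+G(\theta_1,\pi),\qquad G(\theta_1,\pi)=\max_{x\in\Omega}\{\theta_1(\mu\cdot x-y^*)-\pi\cdot(Ax-b)\}.$$

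The function $G$ is convex and piecewise linear, and the choice $x=x^*$ shows that it is nonnegative. Moreover, $G(\alpha,\cdot)$ vanishes only at $\alpha\pi^*$. For $\theta\in D(\gamma)$ we thus obtain, in turn, $|\theta_1-\alpha|=O(\sqrt\gamma)$, then $G(\alpha,\pi)=O(\sqrt\gamma)$, and then $\|\pi-\alpha\pi^*\|=O(\sqrt\gamma)$. So $J(\gamma)=O(\sqrt\gamma)$, and Corollary 1 gives $\mathrm{Reg}_T=O(\ln^2T)$.

The reward regret is at most $\mathrm{Reg}_T$. For the overuse, let $f_{1/2}$ be the objective with penalty $\lambda/2$. Eq. (11) and Jensen's inequality give $\mathbb Ef_{1/2}(\bar z)\le V$. Subtracting $\mathbb Ef(\bar z)$ bounds the expected overuse by $2\,\mathrm{Reg}_T/\lambda$. □

### 6.2 Per-Client Utilities

Suppose that each arm is a client with its own satisfaction level. Take $d=N$, and let arm $i$ deliver a scalar reward in coordinate $i$ only. In this subsection, $\mu_i$ denotes the mean of that scalar reward. The objective is $f(z)=\sum_i\phi(z_i)$. Write $\xi_{\min}=\min_i\xi_i$, with $1/0=\infty$.

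**Theorem 5.** *Let $\phi$ be concave and Lipschitz on $\mathbb R$, with a Lipschitz derivative, and strongly concave on $[0,1]$. Suppose that all $\mu_i\ge\underline\mu>0$. Then FOC has regret*

$$O\big(\min\{T^{1/3},1/\xi_{\min}\}\ln^2T\big),$$

*with a constant depending only on $N$, $\phi$ and $\underline\mu$.*

*Conversely, let $N=2$, $m=1$, $\xi_1=\xi_2=\xi\le1/4$, and $\phi(z)=\ln(1+z)$ for $z\ge0$. Every fair policy has regret at least $2^{-13}\min\{T^{1/3},1/\xi\}$ for some Bernoulli rewards with means in $[1/3,1/2]$.*

*Proof.* Strong concavity gives $g(x)\ge c\|x-x^*\|^2$ for a constant $c>0$. For $x,y\in\Omega$,

$$(\sqrt{x_i}-\sqrt{y_i})^2\le\min\{|x_i-y_i|,\ |x_i-y_i|^2/\xi_{\min}\}.$$

Hence $H(\gamma)^2=O(\min\{\sqrt\gamma,\gamma/\xi_{\min}\})$. Since $\nabla f$ is Lipschitz, $f^*$ and $g^*$ are strongly convex, so $J(\gamma)^2=O(\gamma)$. Thus $C_T=O(\min\{T^{1/3},1/\xi_{\min}\})$, and Theorem 1 gives the upper bound.

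The mean matrix here has zero entries, so Theorem 2 does not apply and we argue directly. Put $\epsilon=\frac14\min\{T^{-1/3},(T\xi)^{-1/2}\}$. For $y\in\{\xi,\xi+\epsilon\}$, take $\mu_1=1/2$ and $\mu_2=1/(3-2y)$. The first-order conditions show that the optimal allocation is $(1-y,y)$. The first coordinates of the two optimal outcomes $z^*$ therefore differ by $\epsilon/2$.

In each instance, $\theta^*=\nabla f(z^*)$ and $\theta^*\cdot(z^*-M\bar x)\ge0$. Since $\phi''\le-1/4$ on $[0,1]$, it follows that $\ell(\bar x,\zeta)\ge\|\bar z-z^*\|^2/8$.

Suppose that both regrets are below $T\epsilon^2/512$. Then $\mathbb E\|\bar z-z^*\|^2<\epsilon^2/64$ in each instance, so $|\bar z_1-z_1^*|<\epsilon/4$ with probability above $3/4$. These two events are disjoint. The laws of the run are thus at total variation distance above $1/2$.

On the other hand, the first instance has $\mathbb E\bar x_2=\mathbb E\bar z_2/\mu_2\le\xi+\epsilon$. The two values of $\mu_2$ lie in $[1/3,1/2]$ and differ by at most $\epsilon/2$. The divergence between the two laws is therefore at most $\frac98T\epsilon^2(\xi+\epsilon)<1/8$. Pinsker's inequality bounds their distance by $1/4$, a contradiction. □

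In this model, curvature alone reduces the minimax regret from $\sqrt T$ to about $T^{1/3}$. A quota reduces it further once the quota exceeds about $T^{-1/3}$.

## 7. Conclusions and Future Works

For Lipschitz concave objectives, the regret of fair combinatorial bandits is governed by the widths of the near-optimal primal and dual sets. One exactly fair algorithm adapts to these widths, and the lower bounds show that they are necessary under the conditions of Theorems 2 and 3.

Several questions remain. We have not optimized the factor $dN^4\ln^2T$, so our bound does not improve the worst-case dependence on the number of arms. The budgets in Theorem 4 are controlled through expected overuse and are not hard stopping constraints. Finally, our regret is measured against the static benchmark. Comparison with the best adaptive policy that knows the outcome laws may give smaller rates when the dual width is large.
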